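# DEFERRED REFERENCES REPLACE THE TRAINING SET BUT NOT THE CALIBRATION SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-controlled auditor accepts a reference, flags it as hallucinated, or defers it to a human, while keeping both class-conditional error rates below given tolerances. Its training and calibration labels come from the same human check as a deferral. We ask how many checks are needed in total when the auditor starts with no labels and sees only the labels of the references it defers. Suppose that there are $T$ references and $e^d$ candidate rules, the best of which defers a fraction $u$. For fixed tolerances and prevalence, and confidence $1-\delta$, we show that the minimax number of checks beyond $uT$ has order

$$\min\Big\{\sqrt{dT/u},\; d^{1/3}T^{2/3}\Big\}+T^{2/3}\log^{1/3}(1/\delta).$$

No model is assumed for the detectors. For learning the aggregator, the $uT$ unavoidable deferrals are therefore worth as much as $uT$ randomly sampled labels. For calibration, they do not improve the rate. The main tool is an identity that moves deferrals to the references on which the candidates contradict each other, without changing the deferral rate or either error rate. Auditors that learn only from a labeled sample, and auditors that select among the candidates, need order $d^{1/3}T^{2/3}$ extra checks even when $u$ is a constant.

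## 1 INTRODUCTION

Automatic detectors of fabricated references are unreliable one at a time and often disagree. Anonymous (2027) builds an auditor from them in two steps. An aggregator is fitted on a training set, and two thresholds are chosen on a calibration set so that the false-positive rate (FPR) and false-negative rate (FNR) meet their tolerances with high probability. References between the thresholds go to a human. The best aggregator in that study defers under 6% of the test references.

That figure counts only the checks made after deployment. Before deployment, 70% of each benchmark was used with its labels, and labeling a new reference takes the same work as resolving a deferral. Conversely, every deferral produces a label, which the pipeline does not use. These labels are hard to use because they come only from the region where the current rule is undecided, while all its errors occur elsewhere. This leads to two questions:

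Q1. Can the deferred references replace the training set?

Q2. Can they replace the calibration set?

The best distribution-free rate we know of makes no use of them. With $n$ labeled examples and a class of complexity $d$, the minimax excess deferral rate is $\sqrt{d/n}$ up to logarithms (Kalan et al., 2026). On $T$ references this costs $n+T\sqrt{d/n}$ extra checks, which is $d^{1/3}T^{2/3}$ at the best $n$.

We show that the answer is yes to Q1 and no to Q2. Our contributions are the following.

- **Deferrals can be moved at no cost** (Section 3). Any mixture of rules can be modified so that it defers with positive probability wherever its components conflict, with the same FPR, FNR, and deferral rate, provided that the last is positive. We build an auditor on this identity and prove it valid for every sequence of labels.
- **Learning and calibration have separate prices** (Section 4). The auditor pays $\min\{\sqrt{dT/u},d^{1/3}T^{2/3}\}$ checks for learning. It pays $T^{2/3}\log^{1/3}(1/\delta)$ for calibration, whatever $d$ is. For $d\le uT^{1/3}$, learning the best aggregator from nothing thus costs the same order as calibrating a given one.
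- **Both prices are necessary** (Section 5). The lower bound matches in $T$, $d$, $u$, and $\delta$, with no logarithmic gap. Selecting among the candidates cannot attain it, even with extra checks placed adaptively.

## 2 PROBLEM SETUP

A reference has detector outputs $X\in\mathcal X$ and a label $Y$, equal to 0 if it is valid and 1 if it is hallucinated. Let $\pi_y=P(Y=y)>0$, and let $\mathbb E_y$ denote expectation given $Y=y$. For a function $f$ of the outputs, put $\mu_y(f)=\pi_y\mathbb E_yf$ and $\mu=\mu_0+\mu_1$.

A *rule* $\psi$ accepts with probability $\psi_0(x)$, flags with probability $\psi_1(x)$, and defers with probability $\psi_\bot=1-\psi_0-\psi_1$. Its deferral rate is $U(\psi)=\mu(\psi_\bot)$, and its error masses are $b_y(\psi)=\mu_y(\psi_{1-y})$. Let $\alpha_0,\alpha_1\in(0,1)$ be the tolerances for the FPR and FNR. The rule is *feasible* if $\mathbb E_y\psi_{1-y}\le\alpha_y$ for both $y$. We write $\alpha=\min_y\alpha_y$ and $\beta=\min_y\alpha_y\pi_y$.

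Let $\mathcal H$ be a set of $N$ candidate rules, such as single detectors or thresholded aggregators, and let $d=\log N$. The *thinning* $\psi^\lambda$ follows $\psi$ with probability $\lambda$ and defers otherwise. The largest feasible thinning factor of a candidate, and the resulting deferral rate, are

$$\lambda(h)=\max\Big\{\alpha,\ \min\Big\{1,\frac{\alpha_0\pi_0}{b_0(h)},\frac{\alpha_1\pi_1}{b_1(h)}\Big\}\Big\},\qquad v(h)=1-\lambda(h)\big(1-U(h)\big).\tag{1}$$

The outer maximum is inactive because $b_y\le\pi_y$. It matters only when estimates are substituted. Throughout, a positive number divided by zero is $+\infty$. Our benchmark is $u=\min_{h\in\mathcal H}v(h)$, which is at most the deferral rate of every feasible candidate.

In round $t=1,\dots,T$, an *auditor* chooses a rule $\varphi_t$ from its past observations, possibly at random. It sees $X_t$, applies the rule, and sees $Y_t$ only if it defers. A round in which $\varphi_t$ always defers is a *spot check*. Unless stated otherwise, the pairs $(X_t,Y_t)$ are i.i.d. from an unknown $P$.

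Fix $\delta\in(0,1/10]$ and let $L=\log(1/\delta)$. An auditor is *certified* if, for every $P$, with probability at least $1-\delta$ all of $\varphi_1,\dots,\varphi_T$ are feasible. Its excess workload is

$$\mathrm{Exc}_T=\sum_{t=1}^T\big(U(\varphi_t)-u\big).$$

This charges for every label. By the Azuma–Hoeffding inequality, the realized number of checks is within $O(\sqrt{TL})$ of $uT+\mathrm{Exc}_T$ with probability at least $1-\delta$.

## 3 VALIDITY: MOVING DEFERRALS WITHOUT CHANGING ERRORS

Suppose that two candidates look equally good, and that one accepts a group of references which the other flags. Labels from this group would tell them apart. Neither candidate defers there, so no mixture of the two ever obtains those labels.

The next result removes this obstacle. For a rule $\psi$, call $c=\min(\psi_0,\psi_1)$ its *conflict*. Call $\psi_\bot+c=1-\max(\psi_0,\psi_1)$ its *dissent*. Section A.1 gives the proof.

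**Proposition 1 (Exchange identity).** *Let $\mu_0,\mu_1$ be measures whose sum $\mu$ is a probability measure, and let $\psi$ be a rule. Then*

$$g_{1-y}=\psi_{1-y}+\mu_y(c)\,\psi_\bot-\mu_y(\psi_\bot)\,c,\qquad y\in\{0,1\},\tag{2}$$

*defines a rule $g$ with $b_0(g)=b_0(\psi)$, $b_1(g)=b_1(\psi)$, and $U(g)=U(\psi)$. At every point,*

$$g_\bot\ \ge\ \tfrac12\,U(\psi)\,(\psi_\bot+c).\tag{3}$$

The rule $g$ defers on part of the conflict, and spends the error budget saved there on random verdicts for references that $\psi$ would have deferred. It depends on the distribution through only four numbers. A sample whose size does not depend on $d$ is therefore enough to estimate it.

Algorithm 1 applies the exchange to a mixture of the candidates that have not yet been eliminated.

---

**Algorithm 1** Learning and calibrating from deferred references

**Require:** candidates $\mathcal H$, tolerances $\alpha_0,\alpha_1$, level $\delta$, horizon $T$.

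Start with $\mathcal V=\mathcal H$, with $\lambda_h=\alpha$ for all $h$, and with the rule $\varphi$ that always defers. For each power of two $n\le T$, in increasing order, set

$$L_n=\log\frac{50T}{n\delta},\qquad \gamma=\frac{d+L_n}{n},\qquad \sigma=\Big(\frac{L_n}{n}\Big)^{1/3}.$$

If $\gamma\le1$, run the following epoch. Stop after round $T$. If no epoch is run, always defer.

1. **Mix** ($n$ rounds under $\varphi$, ignoring labels). Give each $h\in\mathcal V$ weight 1. In the $i$th of these rounds, let $\psi^{(i)}$ be the weighted average of the rules $h^{\lambda_h}$. After seeing the outputs $X_i$, multiply the weight of $h$ by $1+G_i(h)$, where
$$G_i(h)=\gamma\sum_{a\in\{0,1,\bot\}}\frac{h^{\lambda_h}_a(X_i)}{\psi^{(i)}_a(X_i)+\gamma}.$$
Set $\psi=n^{-1}\sum_i\psi^{(i)}$. Its *majority rule* is $A_1=\mathbf 1\{\psi_1>\psi_0\}$, $A_0=1-A_1$.

2. **Spot-check** ($m=\lceil2n\sigma\rceil$ rounds). Let $m_y$ be the class counts, $\hat{\mathbb E}_y$ the class averages, $\hat\mu_y=(m_y/m)\hat{\mathbb E}_y$, and $\sigma_y=\sqrt{L_n/(2m_y)}$. An absent class has $\hat\mu_y=0$.

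3. **Exchange.** Form $g$ from $\psi$ by (2), with $\hat\mu_y$ in place of $\mu_y$. Set $\hat U=\hat\mu(\psi_\bot)$ and $\varepsilon=\min\{(\gamma/\hat U)^{1/2},\gamma^{1/3}\}$.

4. **Calibrate.** Set $\varphi=g^\lambda$, where $\lambda=0$ if a class is absent, and otherwise
$$\lambda=\min\Big\{1-\varepsilon,\ \min_y\frac{\alpha_y}{\hat{\mathbb E}_y\psi_{1-y}+3\sigma_y}\Big\}.$$

5. **Learn** ($n$ rounds under $\varphi$). Compute the bounds $\lambda^-,v^-,v^+$ defined below. Keep the candidates with $v^-(h)\le\min_{h'\in\mathcal V}v^+(h')$, and set $\lambda_h=\lambda^-(h)$.

---

Step 5 estimates the five quantities $(\pi_0,\pi_1,b_0,b_1,U)$ in (1) for each $h\in\mathcal V$. It estimates $\pi_y$ by $m_y/m$, and $U(h)$ by the average of $h_\bot$ over the $n$ learning rounds. With $I_t$ the indicator of a deferral, it estimates $b_y(h)$ by

$$\hat b_y(h)=\hat\mu_y(A_{1-y})+\frac1n\sum_{t\text{ in step 5}}\frac{I_t\,\mathbf 1\{Y_t=y\}}{\varphi_\bot(X_t)}\,(h_{1-y}-A_{1-y})(X_t),\tag{4}$$

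clipped to $[0,1]$. The *box* of $h$ consists of the vectors in $(0,1]^2\times[0,1]^3$ that lie within $r=\sigma+12\varepsilon/\sqrt\alpha$ of these estimates in every coordinate. Evaluating (1) over the box, let $\lambda^-(h)$ be the infimum of $\lambda$, and let $v^-(h)$ and $v^+(h)$ be the infimum and supremum of $v$.

Validity rests on steps 2 to 4 alone, so it holds under any change of prevalence. Section A.2 gives the proof.

**Theorem 2 (Validity for any candidates and any label sequence).** *Suppose that, given all the labels, the outputs $X_t$ are independent, each with the fixed law of its class. Then, with probability at least $1-\delta$, every rule deployed by Algorithm 1 is feasible.*

## 4 EFFICIENCY: WHAT ARE THE DEFERRED LABELS WORTH?

Define

$$\mathcal R=\underbrace{\min\Big\{\sqrt{dT/u},\ d^{1/3}T^{2/3}\Big\}}_{\textit{learning}}+\underbrace{L^{1/3}T^{2/3}}_{\textit{calibration}}.\tag{5}$$

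Algorithm 1 attains this rate without knowing $u$ or the prevalence. Section A.3 gives the proof.

**Theorem 3 (Workload bound).** *There is an absolute constant $C$ such that, for every $\mathcal H$ and $P$, with probability at least $1-\delta$ all rules deployed by Algorithm 1 are feasible and*

$$\mathrm{Exc}_T\le\frac{C}{\beta\sqrt\alpha}\,\mathcal R.$$

The two terms of (5) come from the two parts of (4). Spot checks measure the errors of one rule, the majority rule, so their number does not depend on $d$. Deferred labels measure how each candidate differs from that rule.

These differences can be estimated well for two reasons. Step 1 ensures that the mixture dissents, on average, wherever a surviving candidate departs from the majority. By (3), dissent leads to deferral. The summands in (4) then have variance $O(1/u)$, as they would if a fraction $u$ of all references had been labeled at random.

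The theorem extends to the aggregators of interest by covering. For an infinite class we put $u=\inf_hv(h)$. Section A.4 gives the proof.

**Corollary 4 (Posterior aggregation and stacking).** *In each of the following cases, some auditor satisfies the conclusion of Theorem 3 with the stated value of $d$.*

*(a) The outputs take $K$ values, $\mathcal H$ consists of all rules, and $d=2K\log(T+1)$. Here $u$ is the smallest deferral rate of any feasible rule.*

*(b) The candidates are deterministic, produce at most $(n+1)^p$ verdict patterns on any $n$ points, and $d=p\log(2T+1)$.*

In part (a), $u$ is the deferral rate of posterior aggregation, which Anonymous (2027) calls the information term. Part (b) covers logistic stacking of $M$ detectors with two thresholds. Its accepted and flagged regions are halfspaces, so Sauer's lemma gives $p=2(M+1)$. The logistic model need not be correct.

## 5 LOWER BOUNDS: WHAT THE DEFERRED LABELS CANNOT DO

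We single out two kinds of auditor.

A *sample-based* auditor uses only the labels from spot checks. The pipeline of training, calibration, and deployment is of this kind, even if it is repeated.

A *deferential* auditor defers whenever all candidates defer. Following a selected candidate is deferential, and so is a vote among the candidates. Both remain deferential if arbitrary further references are sent to the human, as in active learning.

Section A.5 proves the following.

**Theorem 5 (Both terms are necessary).** *Let $\alpha_0=\alpha_1=\alpha\le1/8$, $u\in[0,1/2]$, $L\le T$, and let $k\le T$ be a positive integer. There is a set of $2^k$ deterministic candidates with the following property. For every certified auditor and each value $R_0$ below that applies to it, there is a $P$ with prevalence $1/2$ and benchmark $u$ such that*

$$\mathbb P\big(\text{all deployed rules are feasible and }\mathrm{Exc}_T>\alpha R_0/60\big)>1/6.$$

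*(a) For any auditor, $R_0=L^{1/3}T^{2/3}$. This also holds with a single candidate.*

*(b) For any auditor, $R_0=\min\{\sqrt{kT/u},\,k^{1/3}T^{2/3}\}$.*

*(c) For a sample-based or deferential auditor, $R_0=k^{1/3}T^{2/3}$.*

*(d) For an auditor that is shown every label for free after its decision, $R_0=\sqrt{kT}$.*

Since $d=k\log2$ and $\delta<1/6$, parts (a) and (b) show that (5) is the minimax rate. Part (a) answers Q2, because its bound does not improve with $u$. Part (d) sharpens the answer to Q1: for constant $u$, the learning term is of the order that would be needed even with all labels revealed.

Part (c) bears on the choice between combining detectors and selecting one. In the construction, each candidate can be viewed as a single detector. Anonymous (2027) shows that combining can lower the achievable deferral rate. Here one detector is already optimal among all rules, and combining still saves checks on the way to matching it.

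## 6 RELATED WORK

**Abstention under two error constraints.** Lei (2014) and Sadinle et al. (2019) characterize the optimal rule. Li et al. (2022) and Anonymous (2027) calibrate it with high-probability guarantees. Kalan et al. (2026) obtain the minimax rate for a general class and a fully labeled sample. They also restore feasibility by random thinning, and their lower bound uses paired points with unknown signs, as ours does. None of these analyses uses the labels of deferred examples.

**Labels from abstentions.** Gangrade et al. (2021) study our feedback model against the best classifier that makes no mistakes. Baharav et al. (2025) control the overall error under a correctly specified logistic model with $\tilde O(\sqrt T)$ excess tests. Their bound also improves with the oracle's testing rate, and their model lets them extrapolate beyond the tested region. Vishwakarma et al. (2024) calibrate a fixed score with random extra checks. Skalse et al. (2026) obtain $T^{2/3}$ regret for conformal prediction from random queries. To our knowledge, no earlier distribution-free result for our problem removes the complexity of the class from the $T^{2/3}$ term.

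**Disagreement and exploration.** Elimination with a low-variance mixture comes from Dudík et al. (2011), and step 1 finds such a mixture by multiplicative weights. Estimating differences of risks from labels on disagreements is standard in active learning (Beygelzimer et al., 2009), and Balachandran (2026) uses it to certify model updates. When abstention has a fixed price below half that of an error, abstaining on disagreement is known to help (Neu & Zhivotovskiy, 2020; Puchkin & Zhivotovskiy, 2021). The price $1/2$ also separates $\sqrt T$ from $T^{2/3}$ regret in the spam-filtering game of Lattimore & Szepesvári (2019). Proposition 1 is a counterpart of these ideas for a problem with two constraints and no given price.

## 7 DISCUSSION AND LIMITATIONS

Comparing rules requires labels only where they differ, and the deferrals can be moved there at no cost. Certifying a rule requires labels where all good rules agree, and those must be paid for. The two costs add.

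The result concerns rates. Our constants are large, we report no experiments, and we claim no gain on benchmarks of a few thousand references. The dependence on the tolerances and the prevalence is not sharp. Algorithm 1 enumerates the candidates, so it is not computationally efficient for rich classes. The workload bound assumes i.i.d. references, and all results assume correct human labels.

The exchange also gives some ambiguous references a random verdict, which may be an accusation. These verdicts are included in the certified error rates, but a venue may still object to them. Theorem 5(c) shows the cost of never overruling a unanimous deferral.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently checked.

## A PROOFS

We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_n$ are i.i.d. with $|Z_i|\le B$ and $\mathbb EZ_i^2\le V$, then their average is within $\sqrt{2Vx/n}+2Bx/(3n)$ of its mean with probability at least $1-2e^{-x}$.

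### A.1 Proof of Proposition 1

Since $\mu_y(\psi_\bot)\le1$ and $c\le\psi_{1-y}$, both $g_0$ and $g_1$ are nonnegative. Adding the two equations in (2) gives

$$g_\bot=(1-\mu(c))\,\psi_\bot+U(\psi)\,c.$$

Because $c\le1/2$ and $U(\psi)\le1$, this implies (3), and so $g$ is a rule. Integrating the display against $\mu$ gives $U(g)=U(\psi)$. When (2) is integrated against $\mu_y$, its last two terms cancel, which gives $b_y(g)=b_y(\psi)$. □

### A.2 Proof of Theorem 2

Fix an epoch. Its spot checks occur at deterministic times. Condition on all labels and on everything before these checks, which fixes $\psi$ and $A$. By Hoeffding's inequality, with probability at least $1-16e^{-L_n}$,

$$|\hat{\mathbb E}_yf-\mathbb E_yf|\le\sigma_y\quad\text{for each }y\text{ with }m_y>0\text{ and each }f\in\{\psi_{1-y},\psi_\bot,c,A_{1-y}\}.\tag{6}$$

If a class is absent, $\varphi$ always defers and is feasible. Otherwise, Proposition 1 applied to $\hat\mu_0,\hat\mu_1$ gives $\hat{\mathbb E}_yg_{1-y}=\hat{\mathbb E}_y\psi_{1-y}$. The function $g_{1-y}$ is a combination of three of the functions in (6), with coefficients in $[-1,1]$. Hence

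$$\mathbb E_yg_{1-y}\le\hat{\mathbb E}_y\psi_{1-y}+3\sigma_y,$$

and step 4 makes $\varphi$ feasible. Every deployed rule either always defers or comes from step 4. Finally, the powers of two up to $T$ sum to at most $2T$, so

$$\sum_ne^{-L_n}\le\delta/25.\tag{7}$$

A union bound completes the proof. □

### A.3 Proof of Theorem 3

Steps 1 and 2 give concentration within an epoch, conditionally on the preceding epochs. The remaining steps are deterministic.

**Step 1: the mixture covers every survivor.** We show that, with probability at least $1-e^{-L_n}$,

$$\mu\Big(\sum_a\frac{h_a}{\psi_a+\gamma}\Big)\le\frac{14}{\alpha}\qquad\text{for all }h\in\mathcal V.\tag{8}$$

Put $D=n\gamma=d+L_n$. We have $G_i(h)\in[0,1]$. The weighted average of $G_i$ over $\mathcal V$ is $\gamma\sum_a\psi_a^{(i)}/(\psi_a^{(i)}+\gamma)\le3\gamma$. The final total weight is therefore at most $N(1+3\gamma)^n\le e^{4D}$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, every $h$ satisfies $\sum_iG_i(h)\le6D$.

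Let $\bar G_i(h)$ be the mean of $G_i(h)$ given the past. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\sum_i(\bar G_i/2-G_i)$ has expectation at most 1. By Markov's inequality, except with probability $Ne^{-D}=e^{-L_n}$, every $h$ satisfies

$$\sum_i\bar G_i(h)\le2(6D+D)=14D.$$

By convexity of $x\mapsto1/(x+\gamma)$, the left side is at least $D\,\mu\big(\sum_ah_a^{\lambda_h}/(\psi_a+\gamma)\big)$. For all three verdicts $a$ we have $h_a^{\lambda_h}\ge\lambda_hh_a\ge\alpha h_a$. This proves (8).

**Step 2: every box contains the true values.** The choice of $m$ gives $\sqrt{L_n/(2m)}\le\sigma/2$. Thus $|m_y/m-\pi_y|\le\sigma/2$ for both $y$, except with probability $2e^{-L_n}$. Also $(m_y/m)\sigma_y\le\sigma/2$ when $m_y>0$. Together with (6), this yields

$$|\hat\mu_y(f)-\mu_y(f)|\le\sigma\qquad\text{for }f\in\{\psi_{1-y},\psi_\bot,c,A_{1-y}\},\tag{9}$$

including when $m_y=0$.

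Now condition on everything before the learning rounds, and assume (8). Since $\hat U\le1$ and $\gamma\le1$, we have $\varepsilon\ge\sqrt\gamma\ge\gamma$. Thinning gives $\varphi_\bot\ge\max(\varepsilon,g_\bot)$.

At a point $x$, let $a^*\in\{0,1\}$ be the majority verdict. Each of the other two verdicts $a$ has $\psi_a\le\psi_\bot+c$. Applying (3) to the empirical measures, we obtain

$$\varphi_\bot\ge\frac{\varepsilon+g_\bot}{2}\ge\frac{\hat U}{4}(\psi_a+\gamma)\qquad\text{for }a\ne a^*.$$

The summands in (4) are i.i.d. with mean $b_y(h)-b_y(A)$, and their absolute value is at most $1/\varepsilon$. Moreover, $|h_{1-y}-A_{1-y}|\le\sum_{a\ne a^*}h_a\le1$. By (8), their second moment is at most

$$\mu\Big(\frac{\sum_{a\ne a^*}h_a}{\varphi_\bot}\Big)\le V:=\min\Big\{\frac{56}{\alpha\hat U},\frac1\varepsilon\Big\}.$$

If $\varepsilon^2=\gamma/\hat U$, the first bound gives $V\gamma\le56\varepsilon^2/\alpha$. Otherwise $\varepsilon^3=\gamma$, and the second gives $V\gamma\le\varepsilon^2$. Bernstein's inequality with $x=D$ therefore bounds the error of the average by

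$$\sqrt{112/\alpha}\;\varepsilon+\frac{2\gamma}{3\varepsilon}\le\frac{12\varepsilon}{\sqrt\alpha},$$

except with probability $2e^{-D}$. Combined with (9), this gives $|\hat b_y(h)-b_y(h)|\le r$.

By Hoeffding's inequality, the estimate of $U(h)$ has error at most $\sqrt{\gamma/2}\le r$, except with probability $2e^{-D}$. A union bound over these three estimates and all candidates costs $6e^{-L_n}$.

The total failure probability in the epoch, including (6), is at most $(16+1+2+6)e^{-L_n}=25e^{-L_n}$. By (7), all these events hold in all epochs with probability at least $1-\delta$. We assume them from now on. In particular, all deployed rules are feasible.

**Step 3: stability of (1).** Suppose that the five quantities in (1) are each moved by at most $\xi$ from their true values. The resulting $\lambda',v'$ satisfy

$$|\lambda'-\lambda(h)|\le4\xi/\beta,\qquad |v'-v(h)|\le5\xi/\beta.\tag{10}$$

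The first bound is trivial if $\xi>\beta/2$. Otherwise the numerators in (1) stay at least $\beta/2$. On that range, $(a,b)\mapsto\min(1,a/b)$ is $(2/\beta)$-Lipschitz in each argument, which proves the first bound. The second follows from $|v'-v|\le|\lambda'-\lambda|+\xi$.

**Step 4: the survivors are nearly optimal.** For every power of two $n\le T$, whether or not its epoch is run, use the corresponding $\gamma,\sigma$ to define

$$\rho_n=\sigma+\min\{\sqrt{\gamma/u},\gamma^{1/3}\}.$$

Put $C_0=672/(\beta\sqrt\alpha)$, and fix a minimizer $h^\star$ of $v$. We claim that, at the start of epoch $n$, the set $\mathcal V$ contains $h^\star$, and every $h\in\mathcal V$ satisfies

$$\lambda_h\le\lambda(h),\qquad U(h^{\lambda_h})\le u+C_0\rho_{n/2}.\tag{11}$$

The value $n=1$ is always skipped. So in the first epoch that is run, $n/2$ was skipped and $\rho_{n/2}\ge1$. The claim holds there.

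Assume the claim at epoch $n$. Each $h^{\lambda_h}$ is feasible and has deferral rate at least $v(h)\ge u$. Their mixture $\psi$ is therefore feasible, with

$$u\le U(\psi)\le u+C_0\rho_{n/2}.\tag{12}$$

By (9), $\hat U\ge u-2\sigma\ge u-2\gamma^{1/3}$. If $u\ge4\gamma^{1/3}$, then $\hat U\ge u/2$ and $\varepsilon\le\sqrt{2\gamma/u}$. Otherwise $\varepsilon\le\gamma^{1/3}\le2\sqrt{\gamma/u}$. In both cases,

$$\varepsilon\le2\min\{\sqrt{\gamma/u},\gamma^{1/3}\},\qquad r\le24\rho_n/\sqrt\alpha.\tag{13}$$

Each box contains the true values, so $h^\star$ survives and $\lambda^-(h)\le\lambda(h)$. Every point of a box is within $2r$ of the true values. By (10), a survivor satisfies

$$v(h)\le v^-(h)+10r/\beta\le v^+(h^\star)+10r/\beta\le u+20r/\beta.$$

Thinning by $\lambda^-(h)$ in place of $\lambda(h)$ adds at most $8r/\beta$ to its deferral rate. Since $28r/\beta\le C_0\rho_n$, the claim holds at epoch $2n$.

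**Step 5: the deployed rule is nearly optimal.** By (9) and $\psi_\bot+c\le1$,

$$U(g)-U(\psi)=(\hat\mu-\mu)(\psi_\bot)\,\mu(c)-(\hat\mu-\mu)(c)\,\mu(\psi_\bot)\le2\sigma.$$

Next, the factor in step 4 of the algorithm satisfies $1-\lambda\le\varepsilon+4\sigma/\beta$. This is trivial if $\sigma>\beta$. Otherwise $m_y/m\ge\pi_y/2$, and so $\sigma_y\le\sigma/\pi_y$. Feasibility of $\psi$ and (6) then give

$$\frac{\alpha_y}{\hat{\mathbb E}_y\psi_{1-y}+3\sigma_y}\ge\frac{\alpha_y}{\alpha_y+4\sigma_y}\ge1-\frac{4\sigma}{\beta}.$$

Using $U(g^\lambda)\le U(g)+1-\lambda$ with (12) and (13), we conclude that

$$U(\varphi)-u\le C_0(\rho_{n/2}+\rho_n).$$

**Step 6: summation.** The rule built in epoch $n$ is used for at most $3n$ rounds, namely its learning rounds and the next epoch's mixing rounds. The epoch has $m\le3n\rho_n$ spot checks. The mixing rounds of the first epoch cost at most $n\le n\rho_{n/2}$. Hence

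$$\mathrm{Exc}_T\le10C_0\sum_nn\rho_n,$$

where the sum is over all powers of two up to $T$. This also holds if no epoch is run, since the largest such power exceeds $T/2$ and then has $\rho_n\ge1$.

The function $x\mapsto\min\{\sqrt{x/u},x^{1/3}\}$ is concave and tends to zero at zero, so it is subadditive. Therefore

$$n\rho_n\le\min\{\sqrt{dn/u},d^{1/3}n^{2/3}\}+2L_n^{1/3}n^{2/3}.$$

By geometric summation, the first terms contribute at most a constant times the learning term of (5). If $2^j\le T/n<2^{j+1}$, then $L_n\le(3+j)L$. The second terms thus contribute at most $2L^{1/3}T^{2/3}\sum_{j\ge0}2^{-2j/3}(3+j)^{1/3}$, and this series converges. □

### A.4 Proof of Corollary 4

Suppose that a finite subclass approximates $b_0,b_1,U$ of every candidate to within $\xi$. By (10), its benchmark lies in $[u,u+5\xi/\beta]$. The rate (5) is nonincreasing in $u$. Running Algorithm 1 on the subclass therefore adds at most $5T\xi/\beta$ to the bound.

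*Part (a).* Round $h_0$ and $h_1$ down to multiples of $1/T$. This leaves at most $(T+1)^{2K}$ rules and gives $\xi\le2/T$.

*Part (b).* Assume $d+L\le T$, since otherwise always deferring suffices. Defer the first $n_0=\lceil\sqrt{(d+L)T}\rceil$ references, and keep one candidate for each verdict pattern on them. At most $e^d$ candidates remain.

We use the $\varepsilon$-net bound of Blumer et al. (1989), under its usual measurability conditions. For a family of sets with growth function $\Pi$ and for $n_0\ge8/\xi$, it states that some set of mass greater than $\xi$ misses the sample with probability at most $2\Pi(2n_0)2^{-\xi n_0/2}$.

For the sets on which two candidates disagree, $\Pi(2n_0)\le e^{2d}$. With $\xi=8(d+L)/n_0$, the probability is at most $2\delta^2\le\delta/2$. Outside this event, every candidate differs from its representative on a set of mass at most $\xi$.

Run Algorithm 1 at level $\delta/2$ on the remaining rounds. The added cost is $n_0+5T\xi/\beta=O(\sqrt{(d+L)T}/\beta)=O(\mathcal R/\beta)$. □

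### A.5 Proof of Theorem 5

**Construction.** Let $\mathcal X=\{\circ\}\cup(\{0,\dots,k\}\times\{-1,1\})$, and write $\theta(x)=2P(Y=1\mid X=x)-1$. For $\tau\in\{-1,1\}^k$ and $\Delta\in[0,1/2]$, define $P_\tau$ as follows.

| Point | Mass | $\theta$ | Verdict of candidate $h_\tau$ |
|---|---|---|---|
| $\circ$ | $u$ | $0$ | defer |
| $(0,z)$ | $(1-u-\alpha)/2$ | $z\theta_0$ | flag if $z=1$, otherwise accept |
| $(j,z)$, $j\ge1$ | $\alpha/(2k)$ | $z\tau_j\Delta$ | flag if $z=\tau_j$, otherwise accept |

Here $\theta_0$ solves $(1-u-\alpha)(1-\theta_0)=\alpha(1+\Delta)$. Since $1-u-\alpha\ge3/8$, we have $\theta_0\in[1/2,1-\alpha]$. Direct computation gives prevalence $1/2$, $\mu(|\theta|)=1-u-2\alpha$, and $b_0(h_\tau)=b_1(h_\tau)=\alpha/2$. Thus $h_\tau$ is feasible and has deferral rate $u$.

Under any distribution, every rule satisfies $U+2(b_0+b_1)=1-\mu(\theta(\psi_1-\psi_0))$. A feasible rule has $b_0+b_1\le\alpha$, so

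$$U(\psi)\ge1-2\alpha-\mu\big(\theta(\psi_1-\psi_0)\big).\tag{14}$$

Under $P_\tau$ this becomes

$$U(\psi)-u\ge\mu\big(|\theta|-\theta(\psi_1-\psi_0)\big).\tag{15}$$

The integrand is at least $|\theta|\psi_\bot\ge0$. Hence $h_\tau$ is optimal among all feasible rules, and the benchmark of $\mathcal H=\{h_\tau\}$ is exactly $u$.

**Reduction.** Put $R=\alpha R_0/60$. Let $S_\tau$ be the event that all deployed rules are feasible for $P_\tau$ and $\mathrm{Exc}_T\le R$. It suffices to find an instance with $\mathbb P_\tau(S_\tau)\le5/7$, because $9/10-5/7>1/6$.

In each part we choose a nonnegative function $J$ of the rule and a budget $B$, neither depending on $\tau$, such that $\sum_tJ(\varphi_t)\le B$ on $S_\tau$. We halt the auditor just before any round that would make this sum exceed $B$. This does not change the probability of $S_\tau$ under any distribution. All divergences below are between laws of the halted record, which includes the auditor's random choices and the labels it uses. The marginal of $X$ never changes, so by the chain rule only those labels contribute.

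**Part (a).** Take $\Delta=0$ and any $\tau$. Let $J$ be the probability of deferring at one of the points $(0,\pm1)$. By (15) and $\theta_0\ge1/2$, we may take $B=2R$.

Let $P'$ be $P_\tau$ with $\theta_0$ replaced by $\theta_0-\zeta$, where $\zeta=3R/T\le1/2$. By (14), every rule feasible for $P'$ satisfies

$$U\ge u+(1-u-\alpha)\zeta>u+R/T.$$

On $S_\tau$, some deployed rule has $U\le u+R/T$. Since the auditor is certified, $\mathbb P'(S_\tau)\le\delta$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one label at $(0,\pm1)$ contributes at most $\zeta^2/(1-(\theta_0-\zeta)^2)\le\zeta^2/\alpha$. Thus

$$\mathrm{KL}(\mathbb P_\tau\|\mathbb P')\le2R\zeta^2/\alpha=18\alpha^2L/60^3.$$

Data processing gives $L\,\mathbb P_\tau(S_\tau)\le\mathrm{KL}(\mathbb P_\tau\|\mathbb P')+\log2$. As $L\ge\log10$, we obtain $\mathbb P_\tau(S_\tau)<1/3$. The argument used no candidate other than $h_\tau$.

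**Parts (b), (c), and (d).** Take $\Delta=8R/(\alpha T)=2R_0/(15T)$, which is below $1/2$ because $R_0\le T$. Choose $J$ and $B$ as follows.

| Auditor | $J(\varphi)$ | $B$ |
|---|---|---|
| arbitrary | $U(\varphi)$ | $uT+R$ |
| deferential | $U(\varphi)-u$ | $R$ |
| sample-based | $\mathbf 1\{\varphi\text{ always defers}\}$ | $2R$ |
| shown every label | $1$ | $T$ |

A deferential auditor always defers at $\circ$, so its $J$ is the probability of deferring elsewhere. For a sample-based auditor, on $S_\tau$ each spot check adds $1-u\ge1/2$ to the excess, and by (15) no round subtracts from it. So in every row $\sum_tJ(\varphi_t)\le B$ on $S_\tau$.

In every row, $J$ also bounds the probability of recording a label at a point $(j,z)$ with $j\ge1$. Substituting the corresponding $R_0$ gives $BR_0^2\le2kT^2$, and hence

$$\Delta^2B/k\le8/225<1/24.\tag{16}$$

We now turn the auditor into an estimator of $\tau$. Let

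$$Z_j=\frac12\sum_{t}\sum_{z=\pm1}z\,(\varphi_{t,1}-\varphi_{t,0})(j,z),$$

and let $\hat\tau_j$ be its sign, with ties broken arbitrarily. On $S_\tau$, summing (15) over the rounds gives

$$R\ge\frac{\alpha\Delta}{k}\sum_{j=1}^k(T-\tau_jZ_j).$$

Every term of the sum is nonnegative, and is at least $T$ if $\hat\tau_j\ne\tau_j$. Since $\alpha\Delta T=8R$, at most $k/8$ coordinates are wrong on $S_\tau$.

Assouad's argument shows that this cannot happen too often. Let $\tau^{(j)}$ be $\tau$ with coordinate $j$ reversed, and let $N_j$ count the recorded labels at $(j,\pm1)$. One such label has divergence $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. By the chain rule and Pinsker's inequality,

$$\mathbb P_\tau(\hat\tau_j\ne\tau_j)+\mathbb P_{\tau^{(j)}}(\hat\tau_j=\tau_j)\ge1-\sqrt{\tfrac32\Delta^2\,\mathbb E_\tau N_j}.$$

Halting ensures $\sum_j\mathbb E_\tau N_j\le B$. Average the display over $j$ and over uniform $\tau$, and apply Jensen's inequality and (16). The expected fraction of wrong coordinates is at least

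$$\tfrac12\Big(1-\sqrt{3\Delta^2B/(2k)}\Big)\ge\tfrac38.$$

If $\bar p$ is the average of $\mathbb P_\tau(S_\tau)$, the same fraction is at most $\bar p/8+(1-\bar p)$. Therefore $\bar p\le5/7$, and some $\tau$ satisfies $\mathbb P_\tau(S_\tau)\le5/7$. □
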